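# ON THE COMPLEXITY OF THE ACQUISITION OF PHONOTACTICS WITHIN A FIXED TYPOLOGY

Claude

*Autonomous unpublished manuscript*

**Abstract** — Magri (2011) argues that finding a restrictive ranking in Optimality Theory is NP-hard when the generating function and the constraint set are part of the input. This paper shows that the problem is already NP-hard within one explicit family of typologies. Segments are sets of at most $k$ out of $N$ privative features, faithfulness constraints protect single features, and markedness constraints mention at most two features. For every fixed $k\ge 10$, the problem is hard even when the learner is shown the entire target language. The same holds in Harmonic Grammar, as Magri conjectured. Approximation hardly helps: for $k>25$, it is NP-hard to come within a factor $|\mathcal X|^{1-5/\sqrt k}$ of the smallest language, where $|\mathcal X|$ is the number of all forms. Prince and Tesar's reformulation of the problem is NP-hard in the same typologies for every $k\ge2$.

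## 1. INTRODUCTION

A child who acquires the phonotactics of a language hears only licit forms. A grammar that accepts everything is never contradicted by such evidence. The learner must therefore prefer grammars that accept little beyond what has been heard; see Angluin (1980), Berwick (1985), Hayes (2004), and Prince and Tesar (2004). This leads to the *Restrictiveness problem* (1).

- (1) *Given:* a typology and finitely many data from one of its languages;
  *Find:* a grammar that accounts for the data and whose language is minimal, with respect to inclusion, among the grammars that do.

Within Optimality Theory (henceforth: OT; Prince and Smolensky 2004), merely accounting for the data is easy (Tesar and Smolensky 1998). The complexity of (1) has been studied by Magri (2010, 2011, 2013). The main result of Magri (2011), his claim 2, is that both (1) and a reformulation due to Prince and Tesar are intractable, even when all candidates can be listed. As far as I know, this is still the strongest result on the problem. Other hardness results for OT concern the computation of winners or the search for a consistent ranking from less informative data; see Eisner (2000) and Heinz et al. (2009).

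Magri's result concerns exact solutions of the *universal* problem, where the reduction is free to design the constraints. It thus leaves three questions open, all raised in his conclusions. Does the problem become tractable once constraints are built from features in the usual way and can target at most two of them? Can the learner settle for a small language instead of a smallest one? And is the problem also hard in Harmonic Grammar (henceforth: HG; Legendre et al. 1990), as he conjectures? This paper answers the first two questions in the negative and the third in the affirmative, with a single reduction.

Section 2 reviews the universal problem. It shows that minimality with respect to inclusion, unlike minimum cardinality, is easy to achieve on the instances used in Magri's proof, so that even the universal hardness of (1) needs a new argument. Section 3 introduces the fixed typologies and states the main result. Section 4 discusses what it implies for acquisition and what it leaves open. The longer proofs are collected in a final Appendix.

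## 2. THE RESTRICTIVENESS PROBLEM IS EASY AS LONG AS THERE ARE ONLY TWO CANDIDATES

A typology consists of underlying forms $\mathcal X$, surface forms $\mathcal Y$, a function $Gen$ that gives each underlying form its candidates, and a constraint set $\mathcal C$. All of them are finite and explicitly listed.

An OT grammar ranks the constraints and selects the candidate with the lexicographically smallest violations. An HG grammar gives the constraints nonnegative weights and selects the candidate with the smallest *cost*, namely the weighted sum of its violations. I only consider grammars that select a unique winner for each underlying form. The winners are the *licit* forms, and they make up the *language* of the grammar. A grammar is *consistent* with a set $D$ of underlying/winner pairs if it produces all of them. Tesar and Smolensky's (1998) algorithm finds in polynomial time a consistent ranking, or reports that there is none.

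Among the consistent grammars, the learner might look for any of the three in (2).

- (2) a. *Restrictiveness problem:* one whose language is minimal with respect to inclusion.
  b. *Cardinality problem:* one whose language has the fewest forms.
  c. *PT-Restrictiveness problem:* a ranking with the smallest *PT-measure*, which is the number of pairs of a faithfulness constraint ranked above a markedness constraint (Prince and Tesar 2004).

Magri (2011, Lemmas 4 and 5) proves that (2c) and (2b) are NP-hard in OT, and infers the hardness of (2a) from that of (2b). But a minimal language need not have minimum cardinality, so a solution of (2a) need not solve (2b). The distinction matters, because his instances of (2b) have two candidates per underlying form.

**Claim 1.** *The universal OT Restrictiveness problem (2a) is tractable when every underlying form has at most two candidates. It is NP-hard when three candidates are allowed.*

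*Proof.* Suppose that there are at most two candidates. A surface form that is the only candidate of some underlying form is always licit. Any other surface form $y$ is illicit iff the ranking is consistent with the set $D_y$ of all pairs $(x,y')$ such that $Gen(x)=\{y,y'\}$. Go through these forms $y$ in any order, adding $D_y$ to the current data whenever the result is consistent. Return a ranking consistent with the final data.

Suppose that another ranking consistent with the original data had a properly smaller language. It would be consistent with every set that was added, and also with some $D_y$ that was not added. But then $D_y$ would have been added in its turn.

For three candidates, I start like Magri from the NP-complete Cyclic Ordering problem (Galil and Megiddo 1977). Given triplets $(a,b,c)$ of distinct elements of a set, it asks for a linear order in which each triplet appears as $abc$, $bca$ or $cab$. Take the elements as constraints. Let $y,y'$ be two forms whose only candidates are themselves, and let $D=\{(y,y),(y',y')\}$.

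For each of the three rotations $(a,b,c)$ of each triplet, add a form $x$ with candidates $x,y,y'$. Every constraint assigns these candidates one violation, except that $a$ and $b$ assign $y$ zero and two respectively, and $b$ and $c$ assign $y'$ zero and two respectively. Then $x$ is licit iff $c\gg b\gg a$. Hence $\{y,y'\}$ is a language iff the required order exists. Since every language contains $\{y,y'\}$, any solution of (2a) decides the question. $\square$

## 3. THE RESTRICTIVENESS PROBLEM IS HARD EVEN WHEN THE TYPOLOGY IS FIXED

The reduction just given, like Magri's, writes a hard problem into the constraints. From now on, that is no longer allowed. Consider $N$ privative features, and let a form be a segment that carries at most $k$ of them. The typology $\mathcal T(N,k)$ is defined in (3).

- (3) a. $\mathcal X=\mathcal Y$ consists of all sets of at most $k$ features.
  b. $Gen(x)$ consists of all subsets of $x$.
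  c. For all distinct features $a,b$, the set $\mathcal C$ contains the following constraints, each violated once by the mapping $(x,y)$ under the stated condition:

| constraint | violated iff |
|---|---|
| $\text{MAX}(a)$ | $a\in x$ and $a\notin y$ |
| ${\ast}a$ | $a\in y$ |
| ${\ast}ab$ | $a\in y$ and $b\in y$ |
| $a\to b$ | $a\in y$ and $b\notin y$ |

The faithfulness constraints are featural versions of McCarthy and Prince's (1995) MAX. The binary markedness constraints are the familiar co-occurrence and implicational constraints; see Archangeli and Pulleyblank (1994), and van 't Veer (2015) for their use in modeling the acquisition of inventories. To illustrate, take the two features [nasal] and [voice]. The ranking (4) admits [t], which has neither, and [n], which has both. It excludes [d] and the voiceless nasal.

- (4) nasal $\to$ voice $\ \gg\ $ MAX(nasal) $\ \gg\ $ ∗voice $\ \gg\ $ the remaining constraints

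As is appropriate for a learner with no access to alternations (Hayes 2004), I take all data to be faithful mappings. A data set is then just a set $D$ of forms. In $\mathcal T(N,k)$, a grammar is consistent with $D$ iff its language contains $D$ (Lemma 1 below). For each constant $k$, we obtain problem (5).

- (5) *Given:* a number $N$ and a set $D$ of forms of $\mathcal T(N,k)$;
  *Find:* a grammar of $\mathcal T(N,k)$ consistent with $D$, as in (2a), (2b) or (2c);
  *Size:* $\max\{|\mathcal C|,|\mathcal X|\}$.

The size is polynomial in $N$, and each form has at most $2^k$ candidates. The learner thus has the time to compute the whole language of any grammar it considers. Since (5) is a special case of the universal problem, all the hardness results below apply to the latter as well. The main result of the paper is the following.

**Claim 2.** *Fix integers $r\ge2$ and $k\ge4r+2$, and a real $\varepsilon>0$. Let $p=k-4r$ and $w=\max\{2,\lceil p/r\rceil\}$. Given $N$ and a set $D$ of at most $N^{w+\varepsilon}$ forms of $\mathcal T(N,k)$, it is NP-hard to distinguish between these two cases:*

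*(a) $D$ is exactly the language of some OT grammar;*

*(b) every OT or HG grammar consistent with $D$ has at least $N^{p-\varepsilon}$ licit forms outside $D$.*

Different choices of $r$ give three consequences for the learner.

**Claim 3.** *The following tasks are NP-hard in $\mathcal T(N,k)$, both in OT and in HG, even when $D$ is guaranteed to be the entire language of an OT grammar:*

*(a) for each $k\ge10$, solving the Restrictiveness problem or the Cardinality problem;*

*(b) for each $k>25$, finding a consistent grammar whose language is at most $|\mathcal X|^{1-5/\sqrt k}$ times as large as the smallest one;*

*(c) for each $k\ge18$, finding a consistent grammar with at most $|D|^{k/6-2}$ licit forms.*

*Proof.* Run a polynomial-time algorithm for the task on an instance of claim 2, stop it when its time is up, and compute the language of its output. It is enough to show that an output which would be correct in case (a) of claim 2 cannot exist in case (b).

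For task (a), take $r=2$. A correct output has language $D$.

For task (b), take $r=\lceil\sqrt k/2\rceil$. Then $p>k-2\sqrt k-4\ge 2$ and $w\le2\sqrt k-3$, so that $p-w>k-5\sqrt k$. As $|\mathcal X|\le N^k$, a correct output has at most $N^{k-5\sqrt k+w+\varepsilon}$ licit forms. This is less than $N^{p-\varepsilon}$ for small $\varepsilon$.

For task (c), take $r=\lceil k/6\rceil$. Then $w=2$ and $p>k/3-4\ge2$. A correct output has at most $N^{(2+\varepsilon)(k/6-2)}$ licit forms, which is again less than $N^{p-\varepsilon}$ for small $\varepsilon$. $\square$

These bounds leave little room. Every consistent grammar is within a factor $|\mathcal X|$ of the optimum, so the exponent in (b) tends to the best possible value as $k$ grows.

The exponent in (c) is optimal up to a constant factor. Rank at the top those constraints ${\ast}a$ and ${\ast}ab$ that the data never violate, then all of faithfulness, then the rest. The licit forms are the cliques of size at most $k$ in the graph of attested features and attested pairs. This graph has at most $k|D|$ vertices and $m\le k^2|D|/2$ edges. If $A$ is its adjacency matrix, it has at most $\operatorname{tr}A^j\le(\operatorname{tr}A^2)^{j/2}=(2m)^{j/2}$ cliques of size $j\ge2$. This naïve ranking therefore has $O(|D|^{k/2})$ licit forms.

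The generating function in (3b) only removes features. Let $\mathcal T^+(N,k)$ be the variant where $Gen(x)=\mathcal X$ for every $x$, and where each feature $a$ also has a constraint $\text{DEP}(a)$, violated once iff $a\in y$ and $a\notin x$.

**Claim 4.** *Claim 3(a) also holds in $\mathcal T^+(N,k)$.*

The second half of Magri's theorem can likewise be moved into the fixed typologies.

**Claim 5.** *The PT-Restrictiveness problem is NP-hard in $\mathcal T(N,k)$ for each $k\ge2$. For $k=2$, the OT Restrictiveness problem itself is tractable.*

Claims 2, 4 and 5 are proved in the Appendix. The idea behind claim 2 is as follows. Certain *test* forms are absent from the data. To exclude a test, a grammar must choose a feature to delete from it. These choices amount to a coloring of a hypergraph. The data contain forms obtained by reshuffling the features of the tests along an edge, and these forms prevent the grammar from making the same choice throughout that edge. If the hypergraph cannot be colored, some test is therefore licit. Finally, features are replicated in a way that multiplies the tests much faster than the data.

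## 4. CONCLUSIONS AND FUTURE DIRECTIONS

The difficulty of restrictive learning does not depend on unusual constraints or on strict domination. Nor does it depend on gaps in the data: in claim 3, the learner has heard every licit form and still cannot find a grammar whose language is anywhere near as small.

Magri (2011) proposes to look for tractability in feature-based typologies with at most binary markedness constraints, and asks what must further be assumed about the graph of feature interactions. The typologies considered here differ from his sketch in that features are privative, at most $k$ are present in a segment, and MAX and DEP replace IDENT. Within them, the bound on the arity of the constraints is not sufficient, so some further assumption is indeed needed.

These are worst-case results, and the number $N$ of features has to grow for them to make sense. Every pair of features is allowed to interact, and sparse interaction graphs might behave better. I also leave open the Restrictiveness problem for $3\le k\le9$, the exact exponent between $k/6-2$ and $k/2$, and the approximability of the Cardinality problem in $\mathcal T^+(N,k)$. Finally, claim 3 concerns the size of the language and does not exclude good approximations of the PT-measure, which are pursued in Magri (2012). It does show that no efficient method, whatever measure it relies on, can guarantee a small language unless $\mathcal P=\mathcal{NP}$.

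## 5. APPENDIX

Subsection 5.1 collects preliminaries. Subsections 5.2, 5.3 and 5.4 prove claims 2, 4 and 5.

### 5.1. Preliminaries

I rely on the three published results in (6).

- (6) a. *Guruswami and Lee (2015).* For all constants $r,K\ge2$, it is NP-hard to distinguish $2r$-uniform hypergraphs that are *rainbow $r$-colorable* (some $r$-coloring of the vertices puts all $r$ colors in every edge) from those that are *not $K$-colorable* (every $K$-coloring has a monochromatic edge).
  b. *Kun (2013, Theorem 1).* Fix a finite relational type and constants $t,g$. Any structure $S$ of that type can be transformed in polynomial time into a structure $S'$ of girth greater than $g$ such that, for every structure $T$ with fewer than $t$ elements, $S$ has a homomorphism to $T$ iff $S'$ does.
  c. *Zuckerman (2007).* For every $\delta>0$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\delta}$ from those with independence number at most $n^\delta$.

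**Lemma 1.** *In $\mathcal T(N,k)$ and $\mathcal T^+(N,k)$, every OT grammar is an HG grammar. Each HG grammar of $\mathcal T(N,k)$ has a function*

$$H(y)=\sum_{a\in y}u(a)+\sum_{\{a,b\}\subseteq y}g(a,b)\tag{7}$$

*such that $y$ is licit iff $y$ is mapped to itself iff $H(y)>H(z)$ for every $z\subsetneq y$.*

*Proof.* Every constraint assigns zero or one violation, so a ranking is simulated by weights that are distinct powers of two, as in Prince and Smolensky (2004).

Given weights, let $H(y)$ be the total weight of the constraints $\text{MAX}(a)$ with $a\in y$, minus the markedness cost of $y$. Each markedness constraint is a polynomial of degree at most two in the indicators of the features, and vanishes on $\emptyset$. So $H$ has the shape (7). The cost of mapping $x$ to $y\subseteq x$ is a term that depends only on $x$, minus $H(y)$. If $y$ wins for some $x$, it beats in particular its own proper subsets. This in turn says that $y$ wins for the underlying form $y$. $\square$

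I write $g(t,A)=\sum_{a\in A}g(t,a)$. Thus $H(A\cup\{t\})-H(A)=u(t)+g(t,A)$ whenever $t\notin A$.

**Lemma 2.** *Statement (6a) remains true for hypergraphs in which two edges share at most one vertex, and every set of two or more pairwise adjacent vertices lies within one edge.*

*Proof.* Order each edge, so that the hypergraph becomes a $2r$-ary relation. Rainbow $r$-colorability is the existence of a homomorphism to the relation of surjective tuples over $r$ elements. And $K$-colorability is the existence of one to the relation of non-constant tuples over $K$ elements. By (6b), both properties can be preserved while making the girth greater than three.

Then no tuple repeats a vertex, and two tuples share at most one vertex. If $v,v'$ lie in an edge $e$, a vertex outside $e$ adjacent to both would create a cycle of length three. $\square$

### 5.2. Proof of claim 2

Fix $r,k,\varepsilon,p,w$ as in the claim, and define the constants in (8). Note that $k=2\ell+p$ and $p\ge2$.

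$$\ell=2r,\qquad Z=p^4,\qquad K=(p^3)^{Z^p}.\tag{8}$$

I reduce from the problem of Lemma 2 with these $r$ and $K$. Each edge is written $e=(e_0,\dots,e_{\ell-1})$, with indices taken modulo $\ell$.

5.2.1. *First step: the data.* Call $1,\dots,p$ *positions*, and split them into $r$ *groups*, possibly empty, of at most $\lceil p/r\rceil$ positions each. At least two groups are nonempty. A *pattern* is a tuple $B\in\{1,\dots,Z\}^p$. A *slot* is a residue modulo $\ell$. The features are listed in (9), where $q$ and $R$ will be chosen shortly.

- (9) a. A feature $\text{key}(v,B,j)$ for every vertex $v$, pattern $B$ and slot $j$.
  b. A feature $\text{lock}(j)$ for every slot $j$.
  c. For every position $i$ and every $z\in\{1,\dots,Z\}$, a set of $qR$ *plain* features of *type* $(i,z)$, divided into $q$ *blocks* of size $R$.

Keys and locks are the *control* features. A plain feature of type $(i,z)$ has position $i$ and belongs to the group of $i$. Let $\Gamma$ be the number of sets of at most $2\ell$ control features, and put

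$$R=2p^2Z(\Gamma^2+pZ),\qquad \Delta=\max\{\Gamma(wR+1)^p,\ 2(2pZ)^p\},\qquad q=\Delta^{\lceil1/\varepsilon\rceil}.$$

The total number $N$ of features is polynomial in the size of the hypergraph. It satisfies $pZqR\le N\le2pZqR$ and $N^\varepsilon\ge\Delta$.

Two distinct features are *compatible* in exactly the cases in (10).

- (10) a. A lock is compatible with everything.
  b. Two plain features are compatible iff they have different positions or lie in the same block.
  c. $\text{key}(v,B,j)$ is compatible with a plain feature of type $(i,z)$ iff $B_i=z$.
  d. $\text{key}(v,B,j)$ and $\text{key}(v',B',j')$ are compatible iff $j\ne j'$ and one of the following holds:
    - i. $v=v'$ and $B=B'$;
    - ii. $v=e_{j+d}$ and $v'=e_{j'+d}$ for some edge $e$ and some *shift* $d$; furthermore, if $\{j,j'\}=\{0,1\}$, then $B$ and $B'$ agree on at most two positions.

A *frame* consists of all $\ell$ locks and of $\ell$ pairwise compatible keys, hence one key per slot. The frame $F(v,B)$ whose keys all have vertex $v$ and pattern $B$ is *pure*. All other frames are *mixed*.

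The data set $D$ consists of the forms whose features are pairwise compatible and which have one of the shapes in (11).

- (11) a. No plain feature occurs, and every lock that occurs comes with a key of the same slot.
  b. A pure frame, together with plain features that all belong to one group.
  c. A mixed frame, together with any plain features.

As forms have at most $k$ features, at most $p$ of them are plain in (11b) and (11c). The set $D$ can be computed in polynomial time by going through all forms. It is closed under the removal of plain features.

**Lemma 3.** *The vertices of the keys of a mixed frame are all the vertices of an edge. The plain features compatible with all these keys occupy at most two positions. Furthermore, $|D|\le N^{w+\varepsilon}$.*

*Proof.* Two keys with the same vertex can only be compatible through (10d.i). So the keys of a mixed frame do not all have the same vertex. By (10d.ii) and Lemma 2, their vertices lie in one edge $e$, which is the only edge through any two of them.

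Assign to a key with vertex $v$ and slot $j$ the shift $d$ such that $v=e_{j+d}$. Any two keys have the same vertex or the same shift. Take two keys with different vertices, hence with a common shift $d$. Any other key differs in vertex from one of the two, and so also has shift $d$. The vertices are therefore $e_{j+d}$ for all slots $j$.

In particular, the keys in slots $0$ and $1$ fall under (10d.ii), and their patterns agree on at most two positions. The second statement follows by (10c).

Hence the plain features of any form in $D$ occupy at most $w$ positions. By (10b), they lie in at most $w$ of the $pZq$ blocks. Choosing the control features, then the blocks, then the plain features gives $|D|\le\Gamma(pZq)^w(wR+1)^p\le\Delta N^w\le N^{w+\varepsilon}$. $\square$

5.2.2. *Second step: from a coloring to a ranking.*

**Lemma 4.** *If the hypergraph has a rainbow $r$-coloring $\chi$, then $D$ is the language of an OT grammar.*

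*Proof.* Identify the colors with the groups. Rank the strata in (12) from top to bottom, in any order within each stratum.

- (12)
  - S1. ${\ast}ab$ for incompatible $a,b$; and $t\to\text{lock}(j)$ for all plain $t$ and all $j$.
  - S2. MAX of every key.
  - S3. $\text{key}(v,B,j)\to\text{lock}(j)$ for every key.
  - S4. ${\ast}\text{lock}(j)$ for all $j$.
  - S5. $\text{key}(v,B,j)\to t$ for every key and every plain $t$ of group $\chi(v)$.
  - S6. ${\ast}tt'$ for plain $t,t'$ of different groups.
  - S7. MAX of every plain feature.
  - S8. All remaining constraints.

By Lemma 1, it is enough to determine which forms $x$ are mapped to themselves. If $x$ violates S1, it loses to $\emptyset$, and it is not in $D$. So assume that $x$ satisfies S1.

Suppose that $x$ has a lock without a key of the same slot, so that $x\notin D$. Consider the candidate that keeps only the keys of $x$ and those locks of $x$ that come with a key. It ties with $x$ on S1–S3 and has a proper subset of the violations of $x$ on S4. So $x$ is illicit.

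Suppose instead that every lock of $x$ comes with a key. Then $x$ survives S1–S4, and the survivors are exactly the candidates that keep all its control features. If $x$ has no plain features, it is the only survivor, and it falls under (11a). Otherwise $x$ has all locks by S1, so its control features form a frame. The survivors of S5 are then those that keep every plain feature whose group is the color of the vertex of some key of $x$. There are three cases.

If the frame is mixed, its vertices show all colors by Lemma 3. So $x$ is the only survivor, and it falls under (11c).

If the frame is pure and the plain features belong to one group, no survivor violates S6, and S7 selects $x$. This is (11b).

If the frame is $F(v,B)$ and the plain features belong to at least two groups, then $x\notin D$. Some plain $t\in x$ lies outside group $\chi(v)$. The candidate $x\setminus\{t\}$ ties with $x$ on S1–S5 and has a proper subset of its violations on S6. So $x$ is illicit. $\square$

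5.2.3. *Third step: sparse data constrain most tests.* Let $H$ be any function of the shape (7) that satisfies (13).

$$H(x)>H(z)\quad\text{whenever } z\subsetneq x\in D.\tag{13}$$

A *selection* $\sigma$ picks one plain feature $\sigma(i,z)$ of each type. For every vertex $v$ and pattern $B$, it determines the *test*

$$T(v,B)=F(v,B)\cup\{\sigma(1,B_1),\dots,\sigma(p,B_p)\}.$$

A test has exactly $k$ features. It is not in $D$, since its frame is pure and its plain features belong to at least two groups.

Given a real function $f$ on a block, call a feature $t$ of the block *typical* for $f$ if at least $p$ features $s$ of the block, possibly including $t$, have $f(s)\le f(t)$. Sorting the block by $f$ shows that fewer than $p$ of its $R$ features are not typical. A selection is *good* if every selected feature $t$ is typical for all the functions in (14).

- (14) a. $s\mapsto g(s,A)-g(s,A')$, for all sets $A,A'$ of at most $2\ell$ control features;
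  b. $s\mapsto g(s,t')$, for all selected features $t'\ne t$.

**Lemma 5.** *At least half of the selections are good. Let $F\cup W$ be a test of a good selection, with frame $F$ and plain features $W$. Let $A$ be a set of at most $2\ell$ control features, and $c$ a real number. If*

$$c+\sum_{s\in U}\big(g(s,F)-g(s,A)\big)>0\tag{15}$$

*holds for every set $U$ of plain features with $F\cup U\in D$, then it holds for every $U\subseteq W$.*

*Proof.* Choose the selected features independently and uniformly. There are at most $pZ(\Gamma^2+pZ)$ requirements in (14). Each fails with probability less than $p/R$; for (14b), condition first on $t'$, which has a different type from $t$. By the choice of $R$, some requirement fails with probability at most $1/2$.

Inequality (15) holds for $U=\emptyset$, because $F\in D$. Given a nonempty $U\subseteq W$, let $t\in U$ minimize $f(s)=g(s,F)-g(s,A)$. By (14a), the block of $t$ contains a set $U'$ of $|U|$ features on which $f$ is at most $f(t)$. The form $F\cup U'$ falls under (11b), so (15) holds for $U'$. And the sum over $U$ is at least the sum over $U'$. $\square$

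5.2.4. *Fourth step: from a grammar to a coloring.*

**Lemma 6.** *Suppose that the hypergraph is not $K$-colorable and that $H$ satisfies (13). Then every good selection has a test $T$ such that $H(T)>H(z)$ for all $z\subsetneq T$.*

*Proof.* Fix a good selection $\sigma$, and assume that none of its tests has this property.

To start, I extract from each test a short record of its failure. Write $T(v,B)=F\cup W$. There are $A\subseteq F$ and $U\subseteq W$ with $A\cup U\ne F\cup W$ and $H(A\cup U)\ge H(F\cup W)$.

Suppose that $A\ne F$. The difference $H(F\cup U)-H(A\cup U)$ is the left side of (15) with $c=H(F)-H(A)$. It is positive by (13) and Lemma 5. So $H(F\cup U)>H(F\cup W)$, and in particular $U\ne W$. Whether or not $A=F$, we thus have $U\subsetneq W$ and $H(F\cup U)\ge H(F\cup W)$.

Add the features of $W\setminus U$ to $F\cup U$ one at a time. Some step does not increase $H$. Hence there are $t\in W$ and $S\subseteq W\setminus\{t\}$ with $u(t)+g(t,F)+g(t,S)\le0$. Let $m=|S|$, and let $t'\in W\setminus\{t\}$ minimize $g(t,t')$. Then

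$$u(t)+g(t,F(v,B))+m\,g(t,t')\le0.\tag{16}$$

Let $i\ne i'$ be the positions of $t$ and $t'$. Call one such triplet $(i,i',m)$ the *fault* of $(v,B)$. As $0\le m\le p-1$, there are at most $p^3$ possible faults.

Next, color each vertex $v$ with the function that sends each pattern $B$ to the fault of $(v,B)$. This uses at most $K$ colors, so some edge $e$ is monochromatic. On the vertices of $e$, the fault depends only on the pattern.

There are two patterns $B,B'$ with the same fault $(i,i',m)$ that agree exactly on the positions $i$ and $i'$. For $p=2$, take $B=B'$. For $p\ge3$, classify the $Z^p$ patterns by their fault and by their entries at the two positions that the fault names. Some class has at least $Z^{p-2}/p^3=pZ^{p-3}$ members. Fix $B$ in this class. At most $(p-2)Z^{p-3}$ members agree with $B$ on a third position, and any other member can serve as $B'$.

Put $t=\sigma(i,B_i)$ and $t'=\sigma(i',B_{i'})$. For a residue $a$ modulo the even number $\ell$, let $B^a=B$ if $a$ is even and $B^a=B'$ if $a$ is odd. Consider the $\ell$ pure frames $F_a$ and the $\ell$ sets $G_d$ in (17).

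$$F_a=F(e_a,B^a),\qquad G_d=\{\text{lock}(j),\ \text{key}(e_{j+d},B^{j+d},j)\ :\ j\text{ a slot}\}.\tag{17}$$

Inequality (16) holds for each $F_a$, with the same $t$, $t'$ and $m$. Each $G_d$ is a mixed frame by (10d.ii), since its slots $0$ and $1$ carry the patterns $B$ and $B'$ in some order.

By (14b), the block of $t'$ contains a set $S'$ of $m$ features $s$ with $g(t,s)\le g(t,t')$. The set $G_d\cup S'\cup\{t\}$ has at most $k$ features. They are pairwise compatible, because $B$ and $B'$ agree on $i$ and $i'$. So this form falls under (11c). Applying (13) to the removal of $t$ gives

$$u(t)+g(t,G_d)+m\,g(t,t')\ \ge\ u(t)+g(t,G_d)+g(t,S')\ >\ 0.\tag{18}$$

Each $\text{key}(e_a,B^a,j)$ occurs once among the $F$'s and once among the $G$'s, namely in $G_{a-j}$. Each lock occurs $\ell$ times among both. Therefore $\sum_a g(t,F_a)=\sum_d g(t,G_d)$. The sum of (16) over all $a$ thus contradicts the sum of (18) over all $d$. $\square$

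The last move is an instance of the classical summability argument against linear separability; see Elgot (1961).

5.2.5. *Fifth step: counting.* If the hypergraph is rainbow $r$-colorable, case (a) of claim 2 holds by Lemma 4. Suppose that it is not $K$-colorable, and take any OT or HG grammar consistent with $D$. By Lemma 1, its function $H$ satisfies (13). By Lemmas 1, 5 and 6, at least half of the selections have a licit test.

A given form is a test of at most a fraction $(qR)^{-p}$ of the selections, since it prescribes the selected features of $p$ types. The number of distinct licit tests is therefore at least

$$\frac{(qR)^p}{2}\ \ge\ \frac{N^p}{2(2pZ)^p}\ \ge\ N^{p-\varepsilon}.$$

None of them is in $D$, so case (b) holds. Together with the bound on $|D|$ in Lemma 3, this proves claim 2. $\square$

### 5.3. Proof of claim 4

Use the same data $D$, with $r=2$. If the hypergraph is rainbow colorable, rank all DEP constraints above (12). No feature is ever inserted, so the grammar is consistent with $D$ and has language $D$. As in claim 3(a), it remains to show that no consistent HG grammar has language $D$ when the hypergraph is not $K$-colorable.

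Suppose that one does. Say that $z$ lies *between* $x$ and $y$ if $x\cap y\subseteq z\subseteq x\cup y$. In that case, the faithfulness violations of $(x,y)$ are those of $(x,z)$ plus those of $(z,y)$. This gives (19), which is the reasoning behind Tesar's (2014) output-driven maps.

$$\text{cost}(x,y)-\text{cost}(x,z)=\text{cost}(z,y)-\text{cost}(z,z).\tag{19}$$

Define $H$ from the MAX and markedness weights as in Lemma 1. It still governs the comparison between candidates that insert nothing, so it satisfies (13). Lemmas 5 and 6 give a test $T=F\cup W$ of a good selection that beats all its proper subsets. Let $y$ be the winner for $T$. Then $y\in D$, and so $y\ne T$. Write $y=A\cup U$, where $A$ consists of at most $2\ell$ control features and $U$ of plain features.

The form $z=A\cup(U\cap W)$ belongs to $D$ and lies between $T$ and $y$. If $z\ne y$, consistency makes the right side of (19) positive, so that $z$ beats $y$ as a candidate for $T$. Hence $z=y$, that is, $U\subseteq W$.

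Now suppose that $A\ne F$. For a set $U'$ of at most $p$ plain features, consider

$$\text{cost}(F\cup U',A\cup U')-\text{cost}(F\cup U',F\cup U').$$

This equals a constant plus $\sum_{s\in U'}(g(s,F)-g(s,A))$. By consistency, it is positive whenever $F\cup U'\in D$. By Lemma 5, it is positive for $U'=U$. As $F\cup U$ lies between $T$ and $y$, (19) shows that it beats $y$ as a candidate for $T$, which is impossible.

Hence $A=F$, and $y$ is a proper subset of $T$. This contradicts the choice of $T$. $\square$

### 5.4. Proof of claim 5

Let $G$ be a graph whose vertices are the $N$ features, and let $D$ be its set of edges. Fix an order of the faithfulness constraints, with $\text{MAX}(a)$ in place $\pi(a)$ from the top. For a markedness constraint $M$, define

$$\theta(M)=\max\big\{\min(\pi(a),\pi(b))\ :\ \{a,b\}\in D\text{ violates }M\big\},$$

with $\theta(M)=0$ if no form in $D$ violates $M$.

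**Lemma 7.** *The smallest PT-measure of a consistent ranking with the order $\pi$ is $\sum_M\theta(M)$.*

*Proof.* Only $\text{MAX}(a)$ and $\text{MAX}(b)$ prefer the faithful candidate $\{a,b\}$ to $\emptyset$. One of them must therefore outrank every markedness constraint violated by $\{a,b\}\in D$. This gives the lower bound.

Conversely, place each $M$ below exactly $\theta(M)$ faithfulness constraints. Among the constraints with $\theta(M)=\pi(a)$, put those of the shape $a\to c$ first. Take $\{a,b\}\in D$ with $\pi(a)<\pi(b)$. All the constraints that it violates lie below $\text{MAX}(a)$, so it beats $\emptyset$ and $\{b\}$.

The constraints that prefer the candidate $\{a\}$ are ${\ast}b$, ${\ast}ab$, and $b\to c$ for $c\ne a$. They all have $\theta\ge\pi(a)$. On the other hand, $\theta(a\to b)\le\pi(a)$, because every form that violates $a\to b$ contains $a$. So $a\to b$ outranks them all, and $\{a,b\}$ beats $\{a\}$ too. $\square$

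Write $\theta_a=\theta({\ast}a)$. If $a,b$ are not adjacent, then $\theta(a\to b)=\theta_a$ and $\theta({\ast}ab)=0$. If they are adjacent, then $0\le\theta(a\to b)\le\theta_a$ and $0\le\theta({\ast}ab)\le N$. Hence

$$\Big|\sum_M\theta(M)-N\sum_a\theta_a\Big|\le2N|D|.$$

Let $\alpha$ be the independence number of $G$, and let $s(\pi)=\sum_a(\pi(a)-\theta_a)$. Each term lies between $0$ and $N$, and vanishes if $a$ has a neighbor later in the order. The vertices with no later neighbor are independent, so $s(\pi)\le\alpha N$. If a largest independent set comes last, its members have $\theta_a\le N-\alpha$, so $s(\pi)\ge\alpha^2/2$. The smallest PT-measure $\mu$ of a consistent ranking thus satisfies (20).

$$\frac{\alpha^2}{2}-2|D|\ \le\ \frac{N(N+1)}{2}-\frac{\mu}{N}\ \le\ \alpha N+2|D|.\tag{20}$$

Given a graph with $n$ vertices and independence number $\alpha_0$, let $G$ consist of $n^2$ disjoint copies of it. Then $N=n^3$, $2|D|\le n^4$ and $\alpha=n^2\alpha_0$. The middle term of (20) is at least $n^{5.8}/2-n^4$ if $\alpha_0\ge n^{0.9}$. It is at most $n^{5.1}+n^4$ if $\alpha_0\le n^{0.1}$. For large $n$, the value of $\mu$ separates the two cases. Computing it is therefore NP-hard by (6c).

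Finally, let $k=2$. A singleton is illicit iff it is mapped to $\emptyset$. The greedy procedure of claim 1, applied to these mappings, finds a consistent ranking whose set of licit singletons is minimal. Now move to the top every ${\ast}ab$ with $\{a,b\}\notin D$. This affects no candidate of a singleton or of a form in $D$, and it makes every pair outside $D$ illicit. The resulting language is minimal. $\square$
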